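# Compositions of generalized demimetric mappings and products of metric projections in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, a composition of 1-generalized demimetric mappings with a common fixed point is again generalized demimetric. We ask what such compositions can be in a smooth, strictly convex and reflexive real Banach space $F$ of dimension at least three that is not a Hilbert space. We study the simplest factors, the metric projections onto hyperplanes through the origin. If $F$ is finite-dimensional, a linear operator is a finite product of these projections if and only if it is one of them, or it is singular and its adjugate has norm less than one. If $F$ is infinite-dimensional, every linear map from a finite-dimensional subspace into $F$ is the restriction of such a product. In both cases, two suitable factors give a mapping that is not generalized demimetric, and three give an eigenvalue greater than one. We apply these results to Lyapunov functionals and to an inertial Halpern-type algorithm.

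**Mathematics Subject Classification:** 47H09; 46C15; 41A65; 15A23

**Keywords:** Generalized demimetric mapping; Metric projection; Products of projections; Adjugate; Characterization of Hilbert spaces

## 1 Introduction

Let $F$ be a smooth, strictly convex and reflexive real Banach space with normalized duality mapping $J$. We consider the common fixed-point problem for finitely many mappings from the following class, due to Kawasaki and Takahashi [1].

**Definition 1.1** Let $\zeta\neq0$. A mapping $U:F\to F$ that has a fixed point is *$\zeta$-generalized demimetric* if
$$\zeta\langle x-p,J(x-Ux)\rangle\ge\|x-Ux\|^2,\qquad x\in F,\ p\in\operatorname{Fix}(U).$$

Metric projections and metric resolvents belong to this class with $\zeta=1$; see [2]. In Hilbert spaces, a standard way to treat several such mappings is to compose them. Cegielski [3], who calls them relaxed cutters when $\zeta>0$, proved the following result.

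**Theorem 1.2** ([3]) *Let $U_1,U_2$ be $\zeta_1$- and $\zeta_2$-generalized demimetric mappings on a Hilbert space with a common fixed point. If $\zeta_1,\zeta_2>0$ and $\zeta_1\zeta_2<4$, then $U_2U_1$ is generalized demimetric and $\operatorname{Fix}(U_2U_1)=\operatorname{Fix}(U_1)\cap\operatorname{Fix}(U_2)$.*

In 2024, Eslamian [4] gave an inertial Halpern-type algorithm for a split problem with finitely many generalized demimetric mappings $U_i$ on $F$. That algorithm does not compose the $U_i$ or average them in $F$. It combines their residuals $J(I-U_i)$ in a dual space. This suggests a question: *which mappings arise when generalized demimetric mappings are composed in $F$ itself?*

For products of projections, two extreme cases are known. Kuo and Wu [5] proved that a complex square matrix is a product of orthogonal projections exactly when it is unitarily equivalent to $I\oplus S$, with $S$ singular and $\|S\|<1$. Oikhberg [6] treated infinite-dimensional Hilbert spaces. If all oblique projections are allowed, then every singular matrix is a product, by a theorem of Erdos [7].

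Classical results on metric projections identify Hilbert space properties that fail for other norms. In dimension at least three, Hilbert spaces are characterized by the nonexpansiveness of all metric projections [8]. They are also characterized by the convergence of alternating projections onto two subspaces to the projection onto the intersection [9]. To our knowledge, the products themselves have not been described for non-Euclidean norms.

In this paper we give that description for projections onto hyperplanes through the origin. Suppose that $3\le\dim F<\infty$ and that the norm is not Euclidean. Apart from the projections themselves, the products are exactly the linear operators $T$ with
$$\det T=0\qquad\text{and}\qquad\|\operatorname{adj}T\|<1$$
(Theorem 3.4). In particular, every operator of rank at most $\dim F-2$ is a product, however large it is and however close the norm is to a Euclidean one. In an infinite-dimensional non-Hilbert $F$, the products interpolate every linear map on a finite-dimensional subspace (Theorem 3.5). Theorem 3.6, a more elementary consequence of Kakutani's theorem [10], shows what goes wrong with only two or three factors.

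The proof uses two known ideas. The first is that many nearby projections can imitate a rotation; see, for example, [11]. For a general norm, the limit is parallel transport for the centro-affine connection of the unit sphere [12], which we construct without second derivatives. The second is the passage from continuous paths to one-parameter groups, followed by Brouwer's theorem, as in Goto's proof [13] of Yamabe's theorem.

## 2 Preliminaries

Throughout, $F$ is a smooth, strictly convex and reflexive real Banach space with unit sphere $S(F)$. We call $F$ a Hilbert space if its given norm comes from an inner product. A *hyperplane* is a closed linear subspace of codimension one. For $u\in F$ and $f\in F^*$, we write $u\otimes f$ for the operator $x\mapsto\langle x,f\rangle u$.

We use the following standard facts (see [14]):

- $J:F\to F^*$ is a norm-to-weak continuous bijection with $J(tx)=tJx$ for real $t$. It is a homeomorphism if $\dim F<\infty$.
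- The derivative of the norm at $x\ne0$ is $Jx/\|x\|$.
- The duality mapping of a closed subspace $Y$ is $y\mapsto (Jy)|_Y$.
- If $u,v\in S(F)$ and $v\neq\pm u$, then $|\langle v,Ju\rangle|<1$.

For $u\in S(F)$ and $\omega>0$, put
$$H_u=\ker Ju,\qquad P_{u,\omega}=I-\omega\,u\otimes Ju,\qquad P_u=P_{u,1}.$$
Every hyperplane has the form $H_u$.

**Lemma 2.1** *The operator $P_u$ is the metric projection onto $H_u$. The operator $P_{u,\omega}$ is $\omega$-generalized demimetric, with fixed point set $H_u$.*

*Proof* We have $P_ux\in H_u$, and $\|x-h\|\ge|\langle x,Ju\rangle|=\|x-P_ux\|$ for $h\in H_u$. For $U=P_{u,\omega}$, $\zeta=\omega$ and $p\in H_u$, both sides of the inequality in Definition 1.1 equal $\omega^2\langle x,Ju\rangle^2$. □

Let $\mathcal P(F)$ be the semigroup of all products $P_{u_k}\cdots P_{u_1}$ with $k\ge1$.

If $\dim F=n<\infty$, the *adjugate* $\operatorname{adj}T$ is the operator whose matrix, in any basis, is the transposed cofactor matrix of $T$. We measure it in the operator norm of $F$. It satisfies $\operatorname{adj}(ST)=\operatorname{adj}T\operatorname{adj}S$, and it vanishes exactly when $\operatorname{rank}T\le n-2$. The decomposition $F=\mathbb Ru\oplus H_u$ shows that, for every linear $L:H_u\to H_u$,
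$$\operatorname{adj}(LP_u)=(\det L)\,u\otimes Ju,\qquad\|\operatorname{adj}(LP_u)\|=|\det L|.\tag{1}$$

**Lemma 2.2** *If $2\le\dim F<\infty$ and $T\in\mathcal P(F)$, then $\|\operatorname{adj}T\|\le1$. Equality holds only if $T=P_u$ for some $u$.*

*Proof* By (1), $\operatorname{adj}P_u=u\otimes Ju$. Hence
$$\operatorname{adj}(P_{u_k}\cdots P_{u_1})=\Big(\prod_{i=1}^{k-1}\langle u_{i+1},Ju_i\rangle\Big)\,u_1\otimes Ju_k .$$
This has norm less than one unless $u_i=\pm u_1$ for all $i$, in which case $T=P_{u_1}$. □

**Lemma 2.3** *Let $X$ be a real Banach space.*

(i) ([15]) *If the parallelogram law holds in $X$, then $X$ is a Hilbert space.*

(ii) ([10]) *If $\dim X\ge3$ and every two-dimensional subspace is the range of a linear projection of norm one, then $X$ is a Hilbert space.*

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$ and for the associated matrix norm. The Euclidean unit sphere of $\mathbb R^m$ is $\Sigma_m$, and $\perp$ denotes Euclidean orthogonality. If $|A_j|,|B_j|\le1+C/k$ and $l\le k$, telescoping gives
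$$|A_l\cdots A_1-B_l\cdots B_1|\le e^Ck\max_j|A_j-B_j|.\tag{2}$$
In particular, the Lie product formula
$$\big(e^{X_1/k}\cdots e^{X_r/k}\big)^k\to e^{X_1+\dots+X_r}\tag{3}$$
holds uniformly on bounded sets of matrices.

## 3 Main results

We begin with a lemma on matrix semigroups. Let $\mathcal M$ be a multiplicative semigroup of real $m\times m$ matrices. Call a matrix-valued map on a compact metric space *admissible* if it is a uniform limit of continuous maps into $\mathcal M$. Admissibility is preserved by pointwise products, uniform limits and continuous substitutions. A constant map is admissible exactly when its value lies in $\overline{\mathcal M}$.

**Lemma 3.1** *Let $m\ge2$ and $I\in\mathcal M$, and let $|\det L|\le1$ for all $L\in\mathcal M$. Suppose that the following conditions hold:*

(a) *there is a continuous $b:\Sigma_m\to\mathbb R^m$ with $b(v)^Tv=1$ such that $v\mapsto R_v=I-2v\,b(v)^T$ is admissible;*

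(b) *the group $G=\{g: g,g^{-1}\in\overline{\mathcal M}\}$ is unbounded;*

(c) *there is a continuous $D:[0,1]\to\mathcal M$ with $D(0)=I$, $\det D(t)<1$ for $t>0$, and $\operatorname{rank}D(1)=m-1$.*

*Then $\mathcal M$ contains every matrix $L$ with $|\det L|<1$.*

*Proof* Since $R_v^2=I$, we have $R_v\in G$. Let $W$ be the set of matrices $X$ for which $t\mapsto e^{tX}$ is admissible on $[0,1]$. By taking powers, such a map is admissible on every $[0,\tau]$. By (3), $W$ is a convex cone. Hence $\mathfrak g=W\cap(-W)$ is a linear space. It is invariant under conjugation by $G$, and its elements have trace zero by the bound on determinants.

*Step 1: tangents of paths.* Let $\Gamma$ be a nonconstant admissible path on $[0,1]$ with $\Gamma(0)=I$. For large $k$, let $t_k$ be the first time at which $|\Gamma(t)-I|=1/k$. Call any limit point $X$ of $k(\Gamma(t_k)-I)$ a *tangent* of $\Gamma$. Then $|X|=1$, and we claim that $X\in W$.

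Put $\chi(s)=\min\{1,\max\{0,s\}\}$ and consider the admissible paths
$$\Gamma_k(t)=\prod_{j=0}^{k-1}\Gamma\big(t_k\chi(kt-j)\big).$$
For $j/k\le t\le(j+1)/k$, this is the product of $\Gamma(t_k)^j$ and one matrix within $1/k$ of $I$. By (2), $\Gamma_k(t)\to e^{tX}$ uniformly along the subsequence that defines $X$. This proves the claim. If $t\mapsto\Gamma(t)^{-1}$ is also admissible, then so is $t\mapsto\Gamma_k(t)^{-1}$, and $X\in\mathfrak g$.

*Step 2: for orthonormal $v,w$, there are $h\in\mathbb R^m$ and $\alpha\in\mathbb R$ such that*
$$X=vh^T+\alpha\,w\,b(v)^T\in\mathfrak g,\qquad|X|=1.\tag{4}$$
Put $v_t=v\cos t+w\sin t$ and $\Gamma(t)=R_vR_{v_t}$ for $t\in[0,1]$. This path and its pointwise inverse $R_{v_t}R_v$ are admissible. The range of $\Gamma(t)-I$ lies in $\operatorname{span}\{v,w\}$, and
$$w^T(\Gamma(t)-I)=-2\sin t\;b(v_t)^T .$$
So $\Gamma(t)\ne I$ for $t>0$, which gives $t_k\to0$. Any tangent $X$ therefore has range in $\operatorname{span}\{v,w\}$, and $w^TX$ is a multiple of $b(v)^T$. This proves (4). Also $|h|\le1$, because $h^T=v^TX$.

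*Step 3: $\mathfrak g$ contains a matrix of rank one.* Choose $g_k\in G$ with $|g_k|\to\infty$. Let $\sigma_k$ and $\tau_k$ be the largest and smallest singular values of $g_k$. Since $|\det g_k|=1$, we have $\sigma_k/\tau_k\to\infty$. Choose orthonormal $v_k,w_k$ with $|g_kv_k|=\tau_k$ and $|g_kw_k|=\sigma_k$, and take $X_k,h_k,\alpha_k$ from (4).

If $\alpha_k\to0$ along a subsequence, then any limit point of the corresponding $X_k$ has rank one. Otherwise, we may assume $\inf_k|\alpha_k|>0$. Then $\mathfrak g$ contains
$$g_kX_kg_k^{-1}=(g_kv_k)\big(h_k^Tg_k^{-1}\big)+\alpha_k(g_kw_k)\big(b(v_k)^Tg_k^{-1}\big).$$
The first term has norm at most one. The second has rank one, and applying it to the unit vector $g_kv_k/\tau_k$ shows that its norm is at least $|\alpha_k|\sigma_k/\tau_k\to\infty$. After normalization, any limit point is an element of $\mathfrak g$ of rank one.

*Step 4: $\mathfrak g$ contains all matrices of trace zero.* For $v\in\Sigma_m$, let $N_v=\{h:vh^T\in\mathfrak g\}$. This is a subspace of $v^\perp$. By Step 3, $N_{v_0}\ne\{0\}$ for some $v_0$.

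Let $v\ne\pm v_0$, and move $z$ along the shorter arc from $v_0$ to $v$. The vector $R_zv_0$ stays in $\operatorname{span}\{v_0,v\}$, and its coefficient of $v_0$ moves continuously from $-1$ to $1$. So for some $z$ it is a nonzero multiple of $v$. Conjugating by this $R_z$ shows that $N_v\neq\{0\}$.

If $m=2$, it follows that $N_v=v^\perp$ for all $v$. Let $m\ge3$ and fix $v$. If $b(z)\perp v$ and $h\in N_v$, then
$$R_z(vh^T)R_z=vh^T-2(h^Tz)\,v\,b(z)^T\in\mathfrak g .$$
Thus $b(z)\perp v$ implies that $b(z)\in N_v$ or $z\perp N_v$.

The map $\beta=b/|b|:\Sigma_m\to\Sigma_m$ satisfies $\beta(z)^Tz>0$. It is therefore homotopic to the identity, and hence onto. It follows that the connected set $\Sigma_m\cap v^\perp$ is covered by the closed sets $N_v$ and $\beta(\Sigma_m\cap N_v^\perp)$. These two sets are disjoint, again because $\beta(z)^Tz>0$. Since $N_v\neq\{0\}$, we obtain $N_v=v^\perp$. The matrices $vh^T$ with $h\perp v$ span all matrices of trace zero, so the step is complete.

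*Step 5: the exponential map is admissible on compact subsets of $\{X:\operatorname{tr}X\le0\}$.* For $X\in\mathfrak g$, the map $s\mapsto e^{sX}=e^{\max\{s,0\}X}e^{\min\{s,0\}X}$ is admissible on compact intervals. Expanding in a basis of $\mathfrak g$ and using (3), we see that the exponential map is admissible on compact subsets of $\mathfrak g$.

For small $t$, the matrix logarithm gives $D(t)=\exp(Z(t)-\delta(t)I)$, with $Z$ and $\delta$ continuous and $\operatorname{tr}Z(t)=0$. Here $\delta(0)=0$, and $\delta(t)>0$ for $t>0$. The path $e^{-\delta(t)}I=D(t)e^{-Z(t)}$ is admissible, and its tangent is $-I$. So $-I\in W$, which proves the assertion.

Exponentials generate the connected group $SL_m(\mathbb R)$, and $\det R_v=-1$. Hence $G$ contains all matrices of determinant $\pm1$.

*Step 6: exact factorization.* Let $0<|\det L_0|<1$, and write $L_0=e^{-s}g$ with $s>0$ and $g\in G$. On a closed ball $B$ with center $L_0$ and small radius $r$, we have
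$$L=g\exp\big(\log(L_0^{-1}L)-sI\big),$$
and the exponent has negative trace. By Step 5, the identity map of $B$ is admissible. Choose a continuous $\Phi:B\to\mathcal M$ with $|\Phi(L)-L|\le r$. By Brouwer's theorem, the self-map $L\mapsto L_0+L-\Phi(L)$ of $B$ has a fixed point $L$. Then $L_0=\Phi(L)\in\mathcal M$.

Now let $L$ have rank $m-1$, and write $L=A_1D(1)A_2$ with $A_1,A_2$ invertible. Choose unit vectors $y,z$ with $y^TD(1)=0$ and $D(1)z=0$. Put $B_1=I-(1-\varepsilon)yy^T$ and $B_2=I-(1-\varepsilon)zz^T$. Both have determinant $\varepsilon$, and
$$L=(A_1B_1)\,D(1)\,(B_2A_2).$$
For small $\varepsilon>0$, all three factors lie in $\mathcal M$. Finally, every singular matrix has the form $A_1\operatorname{diag}(1,\dots,1,0,\dots,0)A_2$ with $A_1,A_2$ invertible, so it is a product of matrices of rank $m-1$. □

Next we construct the limits of long products of nearby projections. Let $3\le n=\dim F<\infty$. Identify $F$ and $F^*$ with $\mathbb R^n$ so that $\langle x,a\rangle=a^Tx$. For $a\in\Sigma_n$, put
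$$\nu(a)=\frac{J^{-1}a}{\|a\|_{F^*}^2},\qquad Q_a=I-\nu(a)a^T .$$
Then $\nu$ is continuous and $a^T\nu(a)=1$. Moreover, $Q_a=P_u$ for $u=\nu(a)/\|\nu(a)\|$, so $Q_a$ is the metric projection onto $a^\perp$.

By an *arc* we mean a curve $a_t=a\cos t+e\sin t$, $0\le t\le\tau$, where $a,e$ are orthonormal and $\tau\in[0,\pi]$. Consider the linear differential equation
$$\dot x(t)=-\big(\dot a_t^{\,T}x(t)\big)\,\nu(a_t).\tag{5}$$
Its coefficients are continuous, and $a_t^Tx(t)$ is constant along each solution. So $x(0)\mapsto x(\tau)$ defines a linear map $M:a^\perp\to a_\tau^\perp$, which we call the *transport* along the arc.

**Lemma 3.2** *The transport $M$ fixes every vector orthogonal to $a$ and $e$. It is invertible, and its inverse is the transport along the reversed arc. Moreover, with $t_j=j\tau/k$,*
$$M_k:=Q_{a_{t_k}}\cdots Q_{a_{t_1}}\big|_{a^\perp}\longrightarrow M\qquad(k\to\infty),$$
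*uniformly over all arcs.*

*Proof* Vectors orthogonal to $a$ and $e$ are constant solutions of (5). If $x(t)$ solves (5), then $x(\tau-t)$ solves the equation of the reversed arc. This proves the first two assertions.

On $a_{t_j}^\perp$, the projection $Q_{a_{t_{j+1}}}$ agrees with
$$I-\nu(a_{t_{j+1}})(a_{t_{j+1}}-a_{t_j})^T .$$
This matrix and the solution operator of (5) from $t_j$ to $t_{j+1}$ both equal
$$I-\frac{\tau}{k}\,\nu(a_{t_j})\,\dot a_{t_j}^{\,T}+o(1/k).$$
The error is uniform, because $\nu$ is uniformly continuous on $\Sigma_n$. Now apply (2). □

**Lemma 3.3** *Suppose that $3\le\dim F<\infty$ and that $F$ is not a Hilbert space. Let $a\in\Sigma_n$ and $H=a^\perp$. Then $LQ_a\in\mathcal P(F)$ for every linear $L:H\to H$ with $|\det L|<1$.*

*Proof* Let $\mathcal M=\{T|_H:T\in\mathcal P(F),\ T(F)\subset H\}$. This is a semigroup containing $I=Q_a|_H$. If $L=T|_H\in\mathcal M$, then $LQ_a=TQ_a\in\mathcal P(F)$, and $|\det L|\le1$ by (1) and Lemma 2.2. Fix an orthonormal basis of $H$. It suffices to verify the conditions of Lemma 3.1 for the transposed semigroup $\mathcal M^T$. Conditions (b) and (c) are unaffected by transposition, so we check them for $\mathcal M$.

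Let $G=\{g:g,g^{-1}\in\overline{\mathcal M}\}$. By Lemma 3.2, transport along any finite chain of arcs from $a$ to $\pm a$ belongs to $G$.

*Condition (a).* For a Euclidean unit vector $e\in H$, let $M^e\in G$ be the transport along $a\cos t+e\sin t$, $0\le t\le\pi$. The map $e\mapsto M^e$ is admissible by Lemma 3.2. Since $M^e$ fixes $H\cap e^\perp$, we have
$$M^e=I-2b(e)e^T,\qquad b(e)=\tfrac12(e-M^ee),\qquad\det M^e=e^TM^ee .$$
The solution of (5) with $x(0)=e$ lies in $a_t^\perp$. It never enters $\{a,e\}^\perp$, because that space consists of constant solutions. Hence $\dot a_t^{\,T}x(t)$ never vanishes, and so it stays positive. At $t=\pi$ this gives $e^TM^ee<0$. Elements of $G$ have determinant $\pm1$, so $\det M^e=-1$, that is, $b(e)^Te=1$. The transposes of the $M^e$ therefore satisfy (a).

*Condition (b).* Suppose that $G$ is bounded. Then it is a compact group, so it preserves a positive definite quadratic form on $H$. For $c\in\Sigma_n$, carry this form to $c^\perp$ by transport along a chain of arcs from $a$ to $c$. Any two such transports differ by an element of $G$. The resulting form $q_c$ is thus well defined, and every transport preserves the family $(q_c)$.

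Let $x\ne0$ lie in both $c^\perp$ and $(c')^\perp$. Since $\dim x^\perp\ge2$, there is an arc from $c$ to $c'$ inside $x^\perp$. Its transport fixes $x$, so $q_c(x)=q_{c'}(x)$. The forms $q_c$ are therefore the restrictions of a single function $q$ on $F$. Any two vectors lie in a common hyperplane, so $\sqrt q$ is a norm that satisfies the parallelogram law. By Lemma 2.3(i), it comes from an inner product $(\cdot,\cdot)_q$.

For orthonormal $c,e$, consider the solution of (5) along $c\cos t+e\sin t$ with $x(0)=e$. Then $q(x(t))$ is constant and $\dot x(0)=-\nu(c)$. Hence $(e,\nu(c))_q=0$.

Every $y\ne0$ is a multiple of $\nu(c)$ for $c=Jy/|Jy|$. It follows that $\ker Jy=c^\perp$ is the $q$-orthogonal complement of $y$. So the derivative of $\|\cdot\|$ vanishes on the tangent spaces of the connected ellipsoid $\{q=1\}$. The norm is then constant on this ellipsoid, and $F$ is a Hilbert space. This contradiction proves (b).

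*Condition (c).* Take an arc $a_t$ from $a$ to $-a$. The number $a_t^T\nu(a)$ moves from $1$ to $-1$, so it vanishes at some $t_*\in(0,\pi)$. For $0\le t\le t_*$, put
$$D(t)=Q_aQ_{a_t}|_H=I-\big(Q_a\nu(a_t)\big)a_t^T\big|_H .$$
Then $D(0)=I$, the rank of $D(t)$ is at least $\dim H-1$, and
$$\det D(t)=\big(a_t^T\nu(a)\big)\big(a^T\nu(a_t)\big)=\langle u_0,Ju_t\rangle\langle u_t,Ju_0\rangle,$$
where $u_t=\nu(a_t)/\|\nu(a_t)\|$. This determinant is less than one for $t>0$, and it vanishes at $t_*$. Rescaling the interval gives (c). □

We can now describe the products in finite dimensions.

**Theorem 3.4** *Let $F$ be a smooth and strictly convex real normed space with $3\le\dim F<\infty$ that is not a Hilbert space. A linear operator $T:F\to F$ belongs to $\mathcal P(F)$ if and only if one of the following holds:*

(i) *$T$ is the metric projection onto a hyperplane;*

(ii) *$\det T=0$ and $\|\operatorname{adj}T\|<1$.*

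*In particular, $\mathcal P(F)$ contains every operator of rank at most $\dim F-2$.*

*Proof* Every element of $\mathcal P(F)$ is singular, so necessity follows from Lemma 2.2. Condition (i) is clearly sufficient.

Assume (ii). Choose $a,c\in\Sigma_n$ with $T\nu(a)=0$ and $T(F)\subset c^\perp$. Then $T=TQ_a=Q_cT$. Put $H=a^\perp$. Let $M:H\to c^\perp$ be the transport along an arc from $a$ to $c$, with the approximants $M_k$ of Lemma 3.2.

That lemma, applied to the reversed arc, shows that $M^{-1}Q_c$ lies in the closure of $\mathcal P(F)$. Hence $\|\operatorname{adj}(M^{-1}Q_c)\|\le1$. By (1),
$$|\det(M^{-1}T|_H)|=\|\operatorname{adj}(M^{-1}Q_cT)\|\le\|\operatorname{adj}T\|<1 .$$
For large $k$, the map $M_k:H\to c^\perp$ is therefore invertible, and $L=M_k^{-1}T|_H$ satisfies $|\det L|<1$. Lemma 3.3 gives $LQ_a\in\mathcal P(F)$. Consequently, $T=M_kLQ_a\in\mathcal P(F)$. □

Theorem 3.4 has the following consequence in arbitrary dimension.

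**Theorem 3.5** *Suppose that $\dim F\ge3$ and that $F$ is not a Hilbert space. Let $V\subset F$ be a finite-dimensional subspace of codimension at least two. Then every linear map $L:V\to F$ is the restriction of an element of $\mathcal P(F)$. In particular, if $\dim F=\infty$, then $\mathcal P(F)$ is dense in the space of all bounded operators on $F$ for the strong operator topology.*

*Proof* By Lemma 2.3(i), some two vectors violate the parallelogram law. Choose a finite-dimensional subspace $Y$ that contains these vectors, $V$ and $L(V)$, with $\dim Y\ge\max\{3,\dim V+2\}$. Extend $L$ by zero on a complement of $V$ in $Y$. The extension has rank at most $\dim Y-2$, so it belongs to $\mathcal P(Y)$ by Theorem 3.4.

For $u\in S(Y)$, the projection $P_u$ of $F$ leaves $Y$ invariant and restricts to the corresponding projection of $Y$. The same product, formed in $F$, therefore extends $L$. □

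The products above may be long. We now consider two or three factors, and we also allow relaxation and averaging. For unit vectors $u_1,\dots,u_k$, call an operator a *combination of* $(u_1,\dots,u_k)$ if it has one of the forms
$$P_{u_k,\omega_k}\cdots P_{u_1,\omega_1}\qquad\text{or}\qquad\sum_{i=1}^k\gamma_iP_{u_i,\omega_i},$$
where $\omega_i>0$, $\gamma_i>0$ and $\sum_i\gamma_i=1$.

**Theorem 3.6** *Suppose that $\dim F\ge3$ and that $F$ is not a Hilbert space. Then there are $u_1,u_2,u_3,w\in S(F)$ such that:*

(i) *no combination of $(u_1,u_2)$ is $\zeta$-generalized demimetric for any $\zeta\ne0$;*

(ii) *every combination of $(u_1,u_2,w)$ has a fixed point outside $H_{u_1}\cap H_{u_2}\cap H_w$;*

(iii) *every combination of $(u_1,u_2,u_3)$ has a real eigenvalue greater than one.*

*Proof* Every combination $U$ of $(u_1,\dots,u_k)$ satisfies
$$I-U=\sum_{i=1}^kc_i\,u_i\otimes f_i,\qquad c_i>0,\quad f_i\in Ju_i+\operatorname{span}\{Ju_j:j<i\}.\tag{6}$$
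For averages this is immediate. For products it follows from $I-U_k\cdots U_1=\sum_i(I-U_i)U_{i-1}\cdots U_1$.

By Lemma 2.3(ii), some two-dimensional subspace $V$ is not the range of a projection of norm one. Let $u_1,u_2$ be a basis of $V$ consisting of unit vectors. Then $Ju_1,Ju_2$ are independent, so $Z=H_{u_1}\cap H_{u_2}$ has codimension two.

Suppose that $\langle z,Jv\rangle=0$ for all $v\in V$ and $z\in Z$. Then $\|v\|^2=\langle v+z,Jv\rangle\le\|v+z\|\,\|v\|$. So $F=V\oplus Z$ and the projection onto $V$ has norm one, contrary to the choice of $V$. Hence there are $w\in S(V)$ and $z\in Z$ with $\langle z,Jw\rangle=1$.

(i) By (6), $I-U$ has range $V$ and kernel $Z$. Choose $x$ with $x-Ux=w$. Definition 1.1 would give $\zeta\langle x-tz,Jw\rangle\ge1$ for all real $t$, which is impossible.

(ii) The functionals $Ju_1,Ju_2,Jw$ are independent, so the intersection of their kernels has codimension three. The range of $I-U$ lies in $V$, so $\operatorname{Fix}(U)$ has codimension at most two.

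(iii) Put $u_3=(w-\varepsilon z)/\|w-\varepsilon z\|$, with $\varepsilon>0$ so small that $\langle z,Ju_3\rangle>0$. Since $w\in V$ and $z\in Z$, a column operation gives
$$\Delta:=\det\big(\langle u_j,Ju_i\rangle\big)_{i,j=1}^3=-\frac{\varepsilon\langle z,Ju_3\rangle}{\|w-\varepsilon z\|}\Big(1-\langle u_1,Ju_2\rangle\langle u_2,Ju_1\rangle\Big)<0 .$$
Thus $u_1,u_2,u_3$ form a basis of a subspace $Y$, which is invariant under $U$. By (6), $\det\big((I-U)|_Y\big)=c_1c_2c_3\Delta<0$. The monic polynomial $\rho\mapsto\det(\rho I-U|_Y)$ is negative at $1$, so it has a root greater than one. □

**Remark 3.7** Both restrictions on $F$ are needed to obtain an unbounded semigroup. In a Hilbert space, every element of $\mathcal P(F)$ has norm at most one. In dimension two, the adjugate is a linear bijection on matrices, so Lemma 2.2 shows that $\mathcal P(F)$ is bounded.

## 4 Applications

In this section, $\dim F\ge3$ and $F$ is not a Hilbert space.

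### 4.1 Lyapunov functionals

The analysis in [4] uses the functional $\phi(p,x)=\|p\|^2-2\langle p,Jx\rangle+\|x\|^2$, which does not increase under generalized projections onto sets containing $p$. Metric projections have no useful counterpart of $\phi$, even if convexity and continuity are given up.

**Theorem 4.1** *Let $\psi:F\to\mathbb R$ satisfy $\psi(P_ux)\le\psi(x)$ for all $x\in F$ and $u\in S(F)$. Then $\psi$ is constant on $F\setminus\{0\}$.*

*Proof* Let $x,y\ne0$. Theorem 3.5 with $V=\mathbb Rx$ gives $T\in\mathcal P(F)$ with $Tx=y$. Hence $\psi(y)\le\psi(x)$. Now exchange $x$ and $y$. □

### 4.2 Projections onto arbitrary subspaces

Metric projections onto subspaces of higher codimension need not be linear. Allowing them produces no further linear operators.

**Theorem 4.2** *Let $n=\dim F<\infty$. A linear operator $T$ is a composition of one or more metric projections onto proper linear subspaces if and only if it satisfies* (i) *or* (ii) *of Theorem 3.4.*

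*Proof* By Theorem 3.4, we only need to treat a composition in which some factor projects onto a subspace $V$ with $\dim V\le n-2$. Metric projections are continuous in a finite-dimensional strictly convex space, so $T=\Phi_2\circ\Phi_1$ with $\Phi_1:F\to V$ continuous. The map $\Phi_1$ is injective on any linear complement of $\ker T$. Invariance of domain gives $\operatorname{rank}T\le n-2$. Hence $\operatorname{adj}T=0$, and (ii) holds. □

### 4.3 The inertial Halpern-type algorithm

Fix $r_i>0$ and $\gamma_i>0$ with $\gamma_1+\gamma_2+\gamma_3=1$, and consider
$$\begin{cases}w_k=x_k+\theta_k(x_{k-1}-x_k),\\ y_{k,i}=w_k-r_i(w_k-P_{u_i}w_k),\quad i=1,2,3,\\ x_{k+1}=\alpha_kv+(1-\alpha_k)\sum_{i=1}^3\gamma_iy_{k,i}.\end{cases}\tag{7}$$
In a Hilbert space this is a special case of the algorithm in [4, Theorem 4.1]. In a Banach space, that theorem performs the linear operations in the dual. The next result shows that this cannot be omitted for any of the spaces considered here.

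**Theorem 4.3** *Let $u_1,u_2,u_3$ be as in Theorem 3.6. For every choice of the $r_i$ and $\gamma_i$, there is $v\in F$ with the following property. If $x_0=x_1=v$, $\theta_k,\alpha_k\in[0,1]$ and $\alpha_k\to0$, then the sequence generated by* (7) *satisfies $\|x_k\|\to\infty$.*

*Proof* Let $v$ be an eigenvector of $\sum_i\gamma_iP_{u_i,r_i}$ with eigenvalue $\rho>1$. Then $x_k=s_kv$, where $s_0=s_1=1$ and
$$s_{k+1}=\alpha_k+(1-\alpha_k)\rho\big((1-\theta_k)s_k+\theta_ks_{k-1}\big).$$
Put $\mu_k=\min\{s_k,s_{k-1}\}\ge1$ and fix $\rho'\in(1,\rho)$. For large $k$ we have $s_{k+1}\ge\rho'\mu_k$. This gives $\mu_{k+1}\ge\mu_k$ and $\mu_{k+2}\ge\rho'\mu_k$. □

**Remark 4.4** Averaging in the dual does preserve the class. Let the $U_i$ be finitely many $\zeta_i$-generalized demimetric mappings with a common fixed point, and let the positive weights $\gamma_i$ sum to one. Define $U$ by $J(x-Ux)=\sum_i\gamma_i\zeta_i^{-1}J(x-U_ix)$. For every common fixed point $p$,
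$$\langle x-p,J(x-Ux)\rangle\ge\sum_i\gamma_i\zeta_i^{-2}\|x-U_ix\|^2\ge\|x-Ux\|^2 .$$
Hence $\operatorname{Fix}(U)=\bigcap_i\operatorname{Fix}(U_i)$, and $U$ is 1-generalized demimetric. This is essentially the mechanism used in [4].

## 5 A numerical example

The following example illustrates Theorem 3.6(iii) in exact arithmetic. We claim no priority for the mere existence of divergent examples in particular $\ell_p$ spaces.

**Example 5.1** Let $F=\ell_{3/2}^3$, which is 2-uniformly convex and uniformly smooth. Put $a_1=(3,-2,-2)$ and $d_1=(9,-4,-4)$, and obtain $a_2,a_3$ and $d_2,d_3$ by cyclic shifts of the coordinates. Then $Jd_i$ is a positive multiple of $a_i$. Also $a_i^Td_i=43$, and $a_j^Td_i=-22$ for $j\ne i$.

The planes $a_i^\perp$ meet only at $0$, and their metric projections are
$$P_ix=x-\frac{a_i^Tx}{43}\,d_i .$$
For $y=(-1,-1,-1)$ we have $a_i^Ty=1$ and $d_1+d_2+d_3=-y$. Therefore
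$$\tfrac13(P_1+P_2+P_3)\,y=\tfrac{130}{129}\,y .$$

No change of order or under-relaxation restores convergence to the solution from $y$. Write $s_i=a_i^Tx$. A step $x\mapsto x-\omega(x-P_ix)$ with $\omega\in[0,1]$ replaces $s_i$ by $(1-\omega)s_i$ and adds $\frac{22}{43}\omega s_i$ to each of the other two residuals. Starting from $y$, the residuals stay nonnegative, and each step increases their sum by $\omega s_i/43$. Hence $s_1+s_2+s_3\ge3$ at every iterate.

## 6 Conclusions

In a smooth, strictly convex and reflexive space of dimension at least three, compositions of 1-generalized demimetric mappings with a common fixed point always remain generalized demimetric only if the space is a Hilbert space. For every other such norm in finite dimensions, the products of metric projections onto hyperplanes are described exactly by singularity and the adjugate inequality. In infinite dimensions we have determined their restrictions to finite-dimensional subspaces, but not the semigroup itself. The proof also gives no bound on the number of factors, and it would be interesting to estimate that number for norms close to a Euclidean one.
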